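\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\alg}{\textsf{CBwK-Level-MOSS}}
\newcommand{\OPT}{OPT_{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret of Budgeted Combinatorial Multi-Armed Bandits\\ for Every Cost Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the budgeted combinatorial bandits of Das, Jain and Gujar. There are $n$ arms with known costs, any subset may be pulled in each of $T$ rounds, and total spending may not exceed $B$. We determine the minimax regret for every cost vector, budget, horizon and bound $V$ on the optimal reward, up to universal constant factors and an additive $O(n)$. It is an explicit quantity $\Gamma(V)$ computed from the sorted costs. First, we give an index algorithm, \alg, that attains this rate for all $V$ at once. In particular, its regret is always $O(\sqrt{n\cdot\OPT})$, where $\OPT$ is the value of the LP relaxation. This removes every logarithmic factor, and two of the three terms, from the bound of Das, Jain and Gujar. Next, we prove the matching lower bound. Examples show that the true rate can be polynomially smaller than $\sqrt{n\cdot\OPT}$.
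\end{abstract}

\section{Introduction}

A learner facing a stochastic Multi-Armed Bandit (MAB) repeatedly pulls one of $n$ arms and sees a random reward. Its regret is the reward it loses by not knowing the distributions in advance. For this classical problem the worst case is understood up to a constant factor: the minimax regret over $T\ge n\ge2$ rounds is $\Theta(\sqrt{nT})$ \cite{ACFS,AB}.

Many applications allow several pulls at a time and charge for each. Consider a requester on a crowdsourcing platform who has $T$ tasks and a budget $B$. Each worker has a posted fee and an unknown quality, and any team may be hired for a task. \citet{DJG} formalized this as \emph{Combinatorial Bandits with Knapsack constraint} (CBwK). Their main theorem bounds the regret of the algorithm \textsf{CBwK-LP-UCB} by
\begin{equation}\label{eq:djg}
O\Big(\sqrt{\log(n^2T)}\,\Big(\sqrt{n\cdot\OPT}+\OPT\sqrt{n/\min\{B,T\}}\Big)+n\log(n^2T)\log T\Big).
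\end{equation}
The algorithm SemiBwK-RRS of \citet{SS} also applies. When $B\ge\tilde\Omega(n+\sqrt{nT})$, its regret is
\begin{equation}\label{eq:ss}
O\Big(\log(nT)\sqrt n\,\big(\OPT/\sqrt B+\sqrt{T+\OPT}\big)\Big).
\end{equation}

Both bounds see the fees only through $\OPT$, yet the fees determine how hard the learning problem is. A very cheap worker can be hired for every task at little risk. An expensive worker cannot offer much quality per unit of money. If the budget covers nearly everyone, the only question is whom to leave out. We therefore ask for the best possible regret for a \emph{given} cost vector, budget and horizon.

The difficulty is that the set of arms competing for the last unit of budget depends on the reward which that unit earns, and this is unknown. Different sets need different amounts of exploration. We keep one confidence index for each scale of reward per unit cost, and show that the regret is that of the hardest single scale.

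\subsection{Contribution}

The quantity $\Gamma(V)$ is defined in Equation \eqref{eq:gamma}. All constants below are universal.
\begin{enumerate}
\item We propose \alg\ and prove that its regret is $O(\Gamma(\OPT)+n)$ on every instance (Theorem \ref{th:upper}). It does not know $\OPT$, and there is no condition on the costs, $B$ or $T$.
\item As a consequence, its regret is $O(\sqrt{n\cdot\OPT})$, which improves on both \eqref{eq:djg} and \eqref{eq:ss} throughout their range. For some cost vectors, those bounds are at least $n^{3/2}\sqrt T$ while ours is $O(\sqrt T+n)$.
\item For every cost vector, $B$, $T$ and $V$, we prove that each algorithm has regret at least $10^{-5}(\Gamma(V)-3n)$ on some instance with $\OPT\le V$ (Theorem \ref{th:lower}). Hence the minimax regret is $\Theta(\Gamma(V))$ whenever $\Gamma(V)\ge4n$.
\end{enumerate}

\section{Related Work}

For stochastic MABs, the MOSS algorithm of \citet{AB} removed the logarithm from the worst-case regret of UCB. We use its exploration bonus and the peeling argument from its analysis (see also \cite[Chapter 9]{LS}). We add the bonus to the square root of an empirical mean. This is the classical variance-stabilizing transform for counts, and a related geometry underlies Hellinger-UCB \cite{YWM}.

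For combinatorial MABs in which $b$ of the $n$ arms are pulled per round, \citet{ZLW} obtain regret $O(\sqrt{bnT})$ for $b\le n/2$ and $O((n-b)\sqrt{T\log(n/(n-b))})$ for $b>n/2$. They show that both rates are optimal against an adversary. \citet{YWLL} come within logarithmic factors of these rates with a MOSS-type index. This setting corresponds to equal costs, and our two budget regimes generalize these two cases. Writing the regret of a greedy solution as a sum of fractional exchanges between arms, as we do, goes back to the polymatroid bandits of \citet{KWAV}.

Budgeted MABs with one pull per round were studied by \citet{TT} and generalized to Bandits with Knapsacks by \citet{BKS}, whose algorithm is the basis of \eqref{eq:djg}. Solving an optimistic LP in every round is an idea of \citet{AD}.

Among works that combine a budget with multiple pulls, \cite{DJG} and \cite{SS} are the closest to ours. The model of \cite{SS} is more general, with random consumption, several resources and matroid constraints; we improve its bound only for CBwK. \citet{ZT} fix the number of pulls per round. \citet{LKC} have known costs and a per-round budget that holds in expectation. They find the optimal logarithmic regret on a fixed instance as $T\to\infty$, whereas we study the worst case at a finite horizon under a hard budget. In a related model, \citet{HV} prove a lower bound for uniform costs and leave the effect of unequal costs open. We know of no earlier characterization of the minimax regret for general cost vectors.

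\section{Preliminaries}

The arms are $[n]=\{1,\dots,n\}$, with known costs $0<c_1\le\dots\le c_n\le1$. (Free arms can be pulled in every round and ignored.) The horizon $T$ and the budget $B>0$ are known. In each round a reward vector in $[0,1]^n$ with unknown mean $\mu$ is drawn from a fixed distribution, independently of the past. Its coordinates may be correlated. The algorithm picks a super-arm $S_t\subseteq[n]$, and it collects and observes the reward of each arm in $S_t$. We allow $S_t=\emptyset$; an algorithm could equally skip such rounds and finish early.

Let $N_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. We require $\sum_ic_iN_i(T)\le B$ with probability one. The expected reward of an algorithm is $REW_{ALG}=\E\sum_i\mu_iN_i(T)$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and put $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

\subsection{Setting with Known $\mu$: the LP Relaxation}

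We measure allocations in money. Define
\[
w_i=\min\{Tc_i,B\},\qquad W_k=\sum_{i\le k}w_i,\qquad \rho_i=\mu_i/c_i,\qquad \theta_i=\sqrt{\rho_i}\le c_i^{-1/2}.
\]
At most $w_i$ can be spent on arm $i$, and $\rho_i$ is its bang-per-buck ratio. The LP relaxation of \cite{DJG} becomes
\[
\OPT=\max\Big\{\ip{\rho}{x}:0\le x\le w,\ \sum_ix_i\le B\Big\}.
\]
If $W_n\le B$, then either every arm is affordable in every round or $n=1$. There is then nothing to learn, so we assume $W_n>B$. Let
\[
P_k=\Big\{x:0\le x\le w,\ \sum_ix_i=B,\ x_i=0\text{ for }i>k\Big\}.
\]
Filling the arms in decreasing order of $\rho_i$ gives an optimal solution $x^*\in P_n$ and a threshold $\theta^*\ge0$ such that
\begin{equation}\label{eq:threshold}
x_i^*>0\implies\theta_i\ge\theta^*,\qquad x_i^*<w_i\implies\theta_i\le\theta^*.
\end{equation}

\subsection{The Complexity of a Cost Vector}

Only cheap arms can have a large ratio, so we consider the prefixes $[k]$. We call $k$ \emph{trivial} if $W_k\le B$, \emph{ample} if $B<W_k<2B$, and \emph{scarce} if $W_k\ge2B$. The last two names describe the budget relative to the prefix. For nontrivial $k$ and $i\le k$, put
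\[
M=\min\{B,W_k-B\},\qquad m_i=\min\{w_i,M\}.
\]
We always have
\begin{equation}\label{eq:room}
\sum_{i\le k}m_i\ge2M.
\end{equation}
Indeed, if $w_k\le M$, the sum is $W_k\ge B+M\ge2M$. Otherwise $m_k=M$, and $W_{k-1}\ge W_k-B\ge M$ gives $\sum_{i<k}m_i\ge M$.

Define masses $a_i$ and scales $\sigma_i$ for $i\le k$ by
\begin{align*}
k\text{ scarce:}&\qquad a_i=\min\{w_i,\ell\}, &\sigma_i&=1/\sqrt{a_i},\\
k\text{ ample:}&\qquad a_i=m_ie^{-h^2w_i}, &\sigma_i&=\sqrt{h^2+1/w_i},
\end{align*}
where $\ell>0$, respectively $h>0$, is the unique solution of $\sum_{i\le k}a_i=M$. When the prefix needs to be shown, we write $M_k$, $\ell_k$ and $a_i^k$. Finally, let
\begin{equation}\label{eq:gamma}
F_k=\sum_{i\le k}a_i\sigma_i,\qquad\qquad
\Gamma(V)=\max_{k\in[n]}\ F_k\sqrt{\min\{V/B,\ 1/c_k\}},
\end{equation}
with $F_k=0$ for trivial $k$. Informally, $a_i$ is the money that a hard instance causes to be misplaced on arm $i$, and $\sigma_i$ is the error in $\theta_i$ that goes undetected. The minimum in \eqref{eq:gamma} is the largest ratio that all arms of $[k]$ can share when $\OPT\le V$.

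\begin{Lemma}\label{lem:F}
Let $k$ be nontrivial.
\begin{enumerate}
\item[(a)] We have $a_i\le m_i$, $\sigma_i\ge w_i^{-1/2}$ and $a_i\sigma_i^2\le1$. Hence $F_k\le\sum_{i\le k}\sqrt{a_i}\le\sqrt{kM}$, and $\Gamma(V)\le\sqrt{nV}$.
\item[(b)] If $0\le y_i\le w_i$ and $\sum_{i\le k}y_i\le M$, then $\sum_{i\le k}y_i\sigma_i\le5F_k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Part (a) follows from the definitions, $(1+x)e^{-x}\le1$, and Cauchy--Schwarz.

For (b), first let $k$ be scarce. Arms with $w_i\le\ell$ have $y_i\le a_i$ and contribute at most $F_k$. The others contribute at most $M/\sqrt\ell\le F_k$. Now let $k$ be ample. Arms with $h^2w_i\le1$ have $y_i\le m_i\le ea_i$ and contribute at most $eF_k$. The others have $\sigma_i\le\sqrt2h$ and contribute at most $\sqrt2hM\le\sqrt2F_k$.
\end{proof}

\subsection{Regret}

As in the main theorem of \cite{DJG}, we compare with the LP value and set
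\[
REG_{ALG}=\OPT-REW_{ALG}\ge0.
\]
At most one coordinate of $x^*$ lies outside $\{0,Tc_i\}$. So the best algorithm that knows $\mu$ earns between $\OPT-1$ and $\OPT$, and using it as the benchmark changes the regret by at most one.

For fixed $c,B,T$ and $V\in(0,\infty]$, the \emph{minimax regret} $\mathcal R(V)$ is the infimum, over randomized algorithms, of the supremum of $REG_{ALG}$ over reward distributions with $\OPT\le V$.

\section{Proposed Approach}

\subsection{\alg}

A \emph{level} is a number $s=2^p/\sqrt B$, with $p\in\{0,1,2,\dots\}$, that satisfies $c_1s^2\le1$. Its prefix is $k(s)=\max\{k:c_ks^2\le1\}$. Every arm with $\theta_i\ge s$ lies in $[k(s)]$. A level is called trivial, ample or scarce according to its prefix.

For a nontrivial level $s$ and $i\le k(s)$, we use the parameters of the prefix $k(s)$ to set
\begin{equation}\label{eq:tau}
\tau_i^s=\begin{cases}a_i&\text{if $s$ is scarce},\\
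w_i\min\{e^{2h^2w_i},\,1+s^2w_i\}&\text{if $s$ is ample}.\end{cases}
\end{equation}
Let $\hat\theta_{i,N}\ge0$ be such that $Nc_i\hat\theta_{i,N}^2$ is the sum of the first $N$ rewards of arm $i$. Let $\beta(z,\tau)=\sqrt{2\ln_+(\tau/z)/z}$, which is nonincreasing in $z$ and nondecreasing in $\tau$. With $N=N_i(t-1)$, the index of arm $i$ at level $s$ in round $t$ is
\begin{equation}\label{eq:index}
U_i^s(t)=\begin{cases}
-1&\text{if }i>k(s),\\
2s&\text{if $i\le k(s)$, and $s$ is trivial or $N=0$},\\
\min\{2s,\ \hat\theta_{i,N}+\beta(Nc_i,\tau_i^s)\}&\text{otherwise}.
\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{\alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: costs $c$, budget $B$, horizon $T$. Give each arm an empty wallet.
\FOR{rounds $t=1,\dots,T$}
\STATE Sort the arms in decreasing lexicographic order of $(U_i^s(t))_s$, comparing the lowest level first. Break remaining ties in a fixed way.
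\STATE In this order, set $x_i^t=\min\{w_i,\ B-\sum_{j\text{ before }i}x_j^t\}$.
\STATE Add $x_i^t/T$ to the wallet of each arm $i$.
\STATE Pull every arm $i$ whose wallet holds at least $c_i$, and deduct $c_i$ from that wallet.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Steps 3 and 4 build an optimistic plan $x^t\in P_n$. Arms that reach the cap $2s$ tie at level $s$ and are compared at the next level, where fewer arms compete and the bonus is tuned for that smaller set. Steps 5 and 6 turn the plans into pulls. At most $tB/T$ has been spent after round $t$, so the budget is respected. There are $O(1+\ln_+(B/c_1))$ levels, and a round takes $O(n\log n)$ operations per level.

\subsection{Differences with \textsf{CBwK-LP-UCB} and SemiBwK-RRS}

\begin{itemize}
\item \textsf{CBwK-LP-UCB} encodes the limit of $T$ pulls per arm as $n$ extra resources and learns their prices. This brings $\min\{B,T\}$ into \eqref{eq:djg}. Our plans satisfy these limits exactly.
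\item SemiBwK-RRS rounds at random and holds back part of the budget to avoid overspending. Wallets need no reserve and lose less than one pull per arm. Since unspent credit carries over, they also avoid the example of \cite[Lemma 1]{DJG} against a fixed budget per round.
\item Both algorithms use a single confidence parameter, of order $\log(nT)$. Ours depends on the arm and the level through \eqref{eq:tau}.
\end{itemize}

\section{Regret Analysis of \alg}

We may assume $\OPT>0$. In this section we write $\bar\theta=\sqrt{\OPT/B}$ and $\Gamma=\Gamma(\OPT)$.

\begin{Theorem}\label{th:upper}
For all costs, budgets, horizons and reward distributions, \alg\ satisfies
\[
REG\lesssim\Gamma(\OPT)+n\qquad\text{and}\qquad REG\lesssim\sqrt{n\cdot\OPT}.
\]
\end{Theorem}

\noindent\emph{Overview.} Section \ref{ssec:det} writes the regret as a sum of exchanges and charges each exchange to a level. Section \ref{ssec:stoch} bounds the charge of one level by $O(sF_{k(s)}+n)$. Adding this bound over all levels would lose a logarithm, so we use it only for the five levels nearest $\theta^*$. Section \ref{ssec:sum} shows that all other levels together cost $O(\Gamma+n)$ and completes the proof.

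\subsection{Deterministic Decomposition}\label{ssec:det}

\paragraph{Wallets.} Since $x_i^t/T\le c_i$, the wallet of arm $i$ holds less than $c_i$ at the end of every round. Thus $c_iN_i(T)\ge\frac1T\sum_tx_i^t-c_i$, and
\begin{equation}\label{eq:round}
REG\le n+\E\,\frac1T\sum_t\ip{\rho}{x^*-x^t}.
\end{equation}
For the same reason, arm $i$ receives at most $2c_i$ in total during the rounds with $N_i(t-1)=N$. So for every nonnegative, possibly random, function $g$,
\begin{equation}\label{eq:wallet}
\frac1T\sum_tx_i^t\,g(N_i(t-1))\le2c_i\sum_{0\le N\le w_i/c_i}g(N).
\end{equation}

\paragraph{Exchanges.} Define the flow from arm $j$ to arm $i$ in round $t$ by
\[
f_t(j,i)=\frac{(x_j^*-x_j^t)_+\,(x_i^t-x_i^*)_+}{\sum_l(x_l^*-x_l^t)_+},
\]
with $f_t=0$ if $x^t=x^*$. Both vectors sum to $B$. Hence the total flow out of $j$ is $(x_j^*-x_j^t)_+$, the total flow into $i$ is $(x_i^t-x_i^*)_+$, and
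\begin{equation}\label{eq:flow}
\ip{\rho}{x^*-x^t}=\sum_{j,i}f_t(j,i)(\rho_j-\rho_i).
\end{equation}
By \eqref{eq:threshold}, $f_t(j,i)>0$ implies $\theta_j\ge\theta^*\ge\theta_i$.

We next define deterministic weights $\omega_i^k\in[0,1]$ for $i\le k$. If $k$ is scarce, let $\omega_i^k=1$. If $k$ is ample, let
\[
\omega_i^k=\alpha_k\Big(1-\frac{x_i^*}{w_i}\Big),\qquad\alpha_k=\frac{M}{M+\sum_{l>k}x_l^*}.
\]
In the ample case $\sum_{i\le k}\omega_i^kw_i=M$, so Lemma \ref{lem:F} gives
\begin{equation}\label{eq:omega}
\sum_{i\le k}\omega_i^k\sqrt{w_i}\le\sum_{i\le k}\omega_i^kw_i\sigma_i\le5F_k .
\end{equation}

\begin{Lemma}\label{lem:flow}
If $k$ is nontrivial and $x^t\in P_k$, then
\[
\sum_{j\le k}(x_j^*-x_j^t)_+\le M\qquad\text{and}\qquad\sum_{j\le k}f_t(j,i)\le\omega_i^kx_i^t\quad\text{for all }i\le k.
\]
\end{Lemma}
\begin{proof}
Call the first sum $u$. It is at most $B$, and at most $\sum_{j\le k}(w_j-x_j^t)=W_k-B$. The second claim is immediate if $k$ is scarce or $u=0$. Otherwise its left side equals
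\[
\frac{u}{u+\sum_{l>k}x_l^*}\,(x_i^t-x_i^*)_+ .
\]
The fraction is at most $\alpha_k$. Since $x_i^t\le w_i$, the other factor is at most $x_i^t(1-x_i^*/w_i)$.
\end{proof}

\paragraph{Charging to levels.} Extend the observed rewards of each arm to an infinite sequence by independent draws. The largest underestimate of arm $j$ under parameter $\tau$ is
\[
D_j(\tau)=\sup_{N\ge1}\big(\theta_j-\hat\theta_{j,N}-\beta(Nc_j,\tau)\big)_+ .
\]
Let $\tau_j^{\min}=\min\{w_j,B/n\}$. As $\ell_k\ge B/n$, we have $\tau_j^s\ge\tau_j^{\min}$, and so $D_j(\tau_j^s)\le D_j(\tau_j^{\min})$. Call $j$ \emph{reliable} if $\theta_j\ge1/\sqrt B$ and $D_j(\tau_j^{\min})\le\theta_j/2$.

\begin{Lemma}\label{lem:level}
If $j$ is reliable and $x_j^t<x_j^*$, there is a nontrivial level $s$ such that $s\le\theta_j\le4s$, $j\le k(s)$, $x^t\in P_{k(s)}$, and
\[
U_i^s(t)\ge\theta_j-D_j(\tau_j^s)\ge s/2\qquad\text{whenever }x_i^t>0.
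\]
\end{Lemma}
\begin{proof}
Since $B^{-1/2}\le\theta_j\le c_1^{-1/2}$, there is a level $s^+$ with $s^+\le\theta_j<2s^+$. Let $s$ be the lowest level $s\le s^+$ with $U_j^s(t)<2s$, or $s=s^+$ if there is none. Then $s\le\theta_j$, so $j\le k(s)$.

Since $x_j^t<w_j$, any arm $i$ with $x_i^t>0$ either equals $j$ or precedes it in the order. At every level below $s$, arm $j$ has the largest possible index. Therefore $U_i^s(t)\ge U_j^s(t)\ge0$, and in particular $i\le k(s)$. Thus $x^t\in P_{k(s)}$. As $x_j^t<w_j$, this also gives $W_{k(s)}>B$.

If $U_j^s(t)<2s$, the third case of \eqref{eq:index} applies and $U_j^s(t)\ge\theta_j-D_j(\tau_j^s)$. Otherwise $s=s^+$ and $U_j^s(t)=2s>\theta_j$. In both cases
\[
2s\ge U_j^s(t)\ge\theta_j-D_j(\tau_j^s)\ge\theta_j/2\ge s/2.\qedhere
\]
\end{proof}

Let $J_t^s$ be the set of reliable arms $j$ with $x_j^t<x_j^*$ to which this proof assigns level $s$. Put
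\[
R_s=\E\,\frac1T\sum_t\sum_{j\in J_t^s}\sum_if_t(j,i)(\rho_j-\rho_i).
\]
Then $R_s=0$ unless $s$ is nontrivial and $s\ge\theta^*/4$. From now on, sums over levels range over nontrivial levels only. Equations \eqref{eq:round} and \eqref{eq:flow} give
\begin{equation}\label{eq:decomp}
REG\le n+\E\sum_{j\text{ unreliable}}x_j^*\rho_j+\sum_sR_s.
\end{equation}

\subsection{Stochastic Rewards}\label{ssec:stoch}

The decision to pull an arm depends only on earlier rounds, so the successive rewards of any one arm are i.i.d. Each probability below concerns a single arm. Correlations between arms therefore play no role.

\begin{Lemma}\label{lem:conc}
Fix an arm and drop its subscript. Let $z,\epsilon,\tau>0$.
\begin{enumerate}
\item[(a)] Each of the events $\{\exists N\ge z/c:\hat\theta_N>\theta+\epsilon\}$ and $\{\exists N\ge z/c:\hat\theta_N<\theta-\epsilon\}$ has probability at most $e^{-z\epsilon^2}$.
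\item[(b)] $\Pr[D(\tau)>\epsilon]\le4/(\tau\epsilon^2)$, and $\E D(\tau)\le4/\sqrt\tau$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $v=\theta\pm\epsilon$, according to the event. We may assume $\theta,v>0$, since otherwise the event has probability zero. A reward $X\in[0,1]$ satisfies $\E e^{\gamma X}\le\exp(\mu(e^\gamma-1))$ for all real $\gamma$. Hence
\[
\Lambda_N=\exp\big(Nc\,[\gamma\hat\theta_N^2-\theta^2(e^\gamma-1)]\big)
\]
is a nonnegative supermartingale with $\Lambda_0=1$. Take $e^\gamma=v/\theta$. For an $N$ witnessing the event, $\ln x\ge1-1/x$ gives
\[
\ln\Lambda_N\ge Nc\,[v^2\ln(v/\theta)-\theta(v-\theta)]\ge Nc(v-\theta)^2\ge z\epsilon^2.
\]
Now apply Ville's inequality, $\Pr[\sup_N\Lambda_N\ge x]\le1/x$.

(b) Split the values of $N$ into blocks $u\le Nc<2u$, where $u=2^p$ and $p\in\mathbb Z$. Applying (a) to each block,
\[
\Pr[D(\tau)>\epsilon]\le\sum_ue^{-u\epsilon^2-u\beta(2u,\tau)^2}\le\sum_u\frac{2u}\tau e^{-u\epsilon^2}\le\frac4\tau\int_0^\infty e^{-x\epsilon^2}dx=\frac4{\tau\epsilon^2}.
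\]
Integrating $\min\{1,4/(\tau\epsilon^2)\}$ over $\epsilon>0$ bounds the expectation.
\end{proof}

We can now dispose of the unreliable arms. Those with $\rho_j<1/B$ contribute at most $1$ to \eqref{eq:decomp}. Any other arm is unreliable with probability at most $16/(\tau_j^{\min}\rho_j)$. Therefore
\begin{equation}\label{eq:unreliable}
\E\sum_{j\text{ unreliable}}x_j^*\rho_j\le1+16\sum_j\Big(\frac{x_j^*}{w_j}+\frac{nx_j^*}B\Big)\le1+32n.
\end{equation}

\begin{Proposition}\label{prop:one}
For every nontrivial level $s$, we have $R_s\lesssim sF_{k(s)}+n$.
\end{Proposition}
\begin{proof}
Let $k=k(s)$. Put $\delta=1/\sqrt\ell$ if $k$ is scarce and $\delta=0$ if it is ample. If $j\in J_t^s$ and $f_t(j,i)>0$, Lemma \ref{lem:level} gives
\[
\rho_j-\rho_i\le8s(\theta_j-\theta_i)\le8s\big[D_j(\tau_j^s)+\delta+(U_i^s(t)-\theta_i-\delta)_+\big].
\]
By Lemma \ref{lem:flow}, the flow out of $j$ is at most $\min\{x_j^*,m_j\}$, and the flow from $J_t^s$ into $i$ is at most $\omega_i^kx_i^t$. With Lemma \ref{lem:conc}(b), this yields
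\begin{equation}\label{eq:three}
\frac{R_s}{8s}\le4\sum_{j\le k}\frac{\min\{x_j^*,m_j\}}{\sqrt{\tau_j^s}}+\delta B+\sum_{i\le k}\omega_i^kI_i,
\qquad I_i=\E\,\frac1T\sum_tx_i^t\,(U_i^s(t)-\theta_i-\delta)_+.
\end{equation}
For $z=Nc_i$, Lemma \ref{lem:conc}(a) gives $\E(\hat\theta_{i,N}-\theta_i-\delta)_+\le\int_\delta^\infty e^{-z\epsilon^2}d\epsilon\le e^{-z\delta^2}/\sqrt z$. We apply \eqref{eq:wallet}, separate the term $N=0$, and bound the remaining nonincreasing terms by an integral:
\[
I_i\le4sc_i+2\int_0^{w_i}\Big(\frac{e^{-z\delta^2}}{\sqrt z}+\beta(z,\tau_i^s)\Big)dz.
\]
Here $sc_i\le1/s$. Also $\int_0^\infty\beta(z,\tau)\,dz\lesssim\sqrt\tau$, by scaling.

Suppose $k$ is scarce. The first sum in \eqref{eq:three} is $\sum_{j\le k}x_j^*\sigma_j\le5F_k$, and $\delta B\le F_k$. The integral is $O(\sqrt{\min\{w_i,\ell\}})=O(\sqrt{a_i})$. So the last sum is $O(F_k+n/s)$.

Suppose $k$ is ample. By \eqref{eq:tau}, $m_j/\sqrt{\tau_j^s}\le a_j/\sqrt{w_j}+1/s$, so the first sum is at most $F_k+n/s$. For $z\le w_i$ we have $\beta(z,\tau_i^s)\le\beta(z,w_i)+2h\sqrt{w_i/z}$. The integral is therefore $O(\sqrt{w_i}+hw_i)=O(w_i\sigma_i)$. By \eqref{eq:omega}, the last sum is again $O(F_k+n/s)$.
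\end{proof}

At levels well above $\theta^*$, money is lost only to arms that are greatly overestimated. The next lemma limits how much such an arm receives. Put $b_i^k=a_i^k$ if $k$ is scarce and $b_i^k=w_i$ if $k$ is ample, and let
\[
Q_i^s=\E\,\frac1T\sum_tx_i^t\,\mathbf 1\{U_i^s(t)\ge s/2\}.
\]

\begin{Lemma}\label{lem:waste}
If $s$ is nontrivial, $i\le k(s)$ and $\theta_i\le s/8$, then
\[
s^2Q_i^s\lesssim s^2c_i+\theta_i/s+\ln\big(1+s^2b_i^{k(s)}\big).
\]
\end{Lemma}
\begin{proof}
We use \eqref{eq:wallet}, with $z=Nc_i$ and $\tau=\tau_i^s$. The index is at least $s/2$ only if $N=0$, or $\hat\theta_{i,N}>s/4$, or $\beta(z,\tau)\ge s/4$. The first case gives the term $s^2c_i$.

For the second case, we apply Markov's inequality to $\hat\theta_{i,N}^2$, apply Lemma \ref{lem:conc}(a), and take the geometric mean:
\[
\Pr[\hat\theta_{i,N}>s/4]\le\min\{16\theta_i^2/s^2,\ e^{-zs^2/64}\}\le(4\theta_i/s)\,e^{-zs^2/128}.
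\]
Multiplying by $2c_is^2$ and summing over $N\ge1$ gives $O(\theta_i/s)$.

In the third case, $z<\tau$ and $zs^2\le32\ln(\tau/z)$. If $zs^2\ge1$, then $zs^2\le32\ln(s^2\tau)$. If not, then $zs^2\le\min\{1,s^2\tau\}\le2\ln(1+s^2\tau)$. So this case contributes at most $64\ln(1+s^2\tau)$. Finally, \eqref{eq:tau} gives $1+s^2\tau\le(1+s^2b_i^{k(s)})^2$.
\end{proof}

\subsection{Summing over the Levels}\label{ssec:sum}

We repeatedly use $\ln(1+v^2)\le\min\{v^2,\,v,\,2\sqrt v\}$ for $v\ge0$. Since $s\le c_{k(s)}^{-1/2}$, the definition of $\Gamma$ gives
\begin{equation}\label{eq:levelgamma}
\min\{s,\bar\theta\}\,F_{k(s)}\le\Gamma,\qquad\text{and so}\qquad sF_{k(s)}\le16\Gamma\ \text{ for }s<16\bar\theta.
\end{equation}

\begin{Lemma}\label{lem:sum}
$\displaystyle\sum_{s<16\bar\theta}\ \sum_{i\le k(s)}\omega_i^{k(s)}\ln\big(1+s^2b_i^{k(s)}\big)\lesssim\Gamma$.
\end{Lemma}
\begin{proof}
We treat scarce and ample levels separately. In each case, let $\hat s$ be the highest level of that kind below $16\bar\theta$ (if there is none, there is nothing to bound), and let $\hat k=k(\hat s)$. For an arm $i>\hat k$ that occurs in that part of the sum, let $\lambda_i<\hat s$ be the highest level whose prefix contains $i$. Since $W_{k(s)}$ is monotone in $s$, the level $\lambda_i$ is of the same kind as $\hat s$.

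\emph{Scarce levels, arms $i\le\hat k$.} The value $\ell_k$ is nonincreasing in $k$, so $a_i^{k(s)}\le a_i^{\hat k}$ for $s\le\hat s$. These arms contribute at most
\[
\sum_{s\le\hat s}s\sum_{i\le\hat k}\sqrt{a_i^{\hat k}}\le2\hat sF_{\hat k}\le32\Gamma.
\]

\emph{Scarce levels, arms $i>\hat k$.} As $W_{\hat k}>B$, we have $\ell_{\hat k}<w_{\hat k}$. Hence $a_l^k=\ell_k$ whenever $\hat k<l\le k$. Taking $k=k(\lambda_i)$ gives $(i-\hat k)\lambda_i\sqrt{\ell_k}\le\lambda_iF_k\le16\Gamma$. At level $s=2^{-p}\lambda_i$ we therefore have
\[
s\sqrt{a_i^{k(s)}}\le\frac{16\Gamma\,2^{-p}}{i-\hat k}.
\]
For any $A\ge0$, $\sum_{l\ge1}\ln(1+A^2/l^2)\le\int_0^\infty\ln(1+A^2/x^2)\,dx=\pi A$. Summing first over $i$ and then over $p\ge0$ gives at most $32\pi\Gamma$.

\emph{Ample levels, arms $i\le\hat k$.} Let $\nu_i=1-x_i^*/w_i$ and $A=\sum_{i\le\hat k}\nu_i\sqrt{w_i}$. Then $A>0$, because $W_{\hat k}>B$. By \eqref{eq:omega} and \eqref{eq:levelgamma}, $\alpha_{k(s)}A\le80\Gamma/s$ for every ample $s\le\hat s$. These arms therefore contribute at most
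\[
\frac{80\Gamma}A\sum_{i\le\hat k}\nu_i\sqrt{w_i}\ \sum_s\frac{\ln(1+s^2w_i)}{s\sqrt{w_i}}.
\]
The inner sum is at most $\sum_v\min\{v,2/\sqrt v\}$ over a geometric sequence of ratio two, which is $O(1)$. The total is $O(\Gamma)$.

\emph{Ample levels, arms $i>\hat k$.} Fix an ample level $s<\hat s$, and let $n_s$ be the number of these arms with $\lambda_i=s$. Each has $w_i\le W_{k(s)}-W_{\hat k}<B$, so $w_i=Tc_i\in(T/(4s^2),\,T/s^2]$. Consequently each contributes at most $\sum_{s'\le s}s'\sqrt{w_i}\le2\sqrt T$, and
\[
M_{k(s)}\ge W_{k(s)}-W_{\hat k}\ge\frac{n_sT}{4s^2}.
\]
Apply Lemma \ref{lem:F}(b) to the prefix $k(s)$, with $y_l=M_{k(s)}w_l/W_{\hat k}$ for $l\le\hat k$ and $y_l=0$ otherwise. Since $\sigma_l\ge w_l^{-1/2}\ge\hat s/\sqrt T$ for $l\le\hat k$, we obtain $5F_{k(s)}\ge M_{k(s)}\hat s/\sqrt T$. Therefore
\[
n_s\sqrt T\le20\,(s/\hat s)\,sF_{k(s)}\le320\,\Gamma s/\hat s,
\]
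which sums to $O(\Gamma)$ over $s<\hat s$.
\end{proof}

\begin{Proposition}\label{prop:middle}
$\sum_{8\theta^*\le s<16\bar\theta}R_s\lesssim\Gamma+n$.
\end{Proposition}
\begin{proof}
Let $s\ge8\theta^*$. An arm $i$ that receives flow from $J_t^s$ has $\theta_i\le\theta^*\le s/8$ and $U_i^s(t)\ge s/2$. Each unit of this flow costs at most $16s^2$. Lemma \ref{lem:flow} thus gives
\[
R_s\le16s^2\sum_{i\le k(s):\ \theta_i\le s/8}\omega_i^{k(s)}Q_i^s .
\]
Insert Lemma \ref{lem:waste}. For a fixed arm, the terms $s^2c_i\le1$ and $\theta_i/s\le1/8$ are geometric in $s$ and sum to $O(1)$. Lemma \ref{lem:sum} bounds the logarithmic terms.
\end{proof}

\begin{Proposition}\label{prop:high}
$\sum_{s\ge16\bar\theta}R_s\lesssim\Gamma+n$.
\end{Proposition}
\begin{proof}
Fix a nontrivial level $s\ge16\bar\theta$ and let $k=k(s)$. Let $\phi_s$ be the expected fraction of rounds with $J_t^s\ne\emptyset$. Every plan has $\ip{\rho}{x^t}\le\OPT$, so it places at most $64\,\OPT/s^2\le B/4$ on arms with $\theta_i>s/8$. By Lemma \ref{lem:level},
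\[
\tfrac34B\,\phi_s\le\sum_{i\le k:\ \theta_i\le s/8}Q_i^s .
\]
The flow out of $J_t^s$ is at most $M$ by Lemma \ref{lem:flow}. It is also at most $\sum_{j:\theta_j\ge s}x_j^*\le B\bar\theta^2/s^2$. It is therefore at most the geometric mean $\sqrt{MB}\,\bar\theta/s$. With Lemma \ref{lem:waste},
\[
R_s\le16s^2\phi_s\sqrt{MB}\,\frac{\bar\theta}s\lesssim\frac{\bar\theta}s\sqrt{\frac MB}\sum_{i\le k}\big(1+\ln(1+s^2b_i^k)\big).
\]
From $\ln(1+v^2)\le2\sqrt v$ and $2\sqrt x\le1+x$ we get
\[
\sqrt{\frac MB}\,\ln(1+s^2b_i^k)\le\sqrt{\frac s{\bar\theta}}\,\Big(1+\bar\theta\,\frac MB\sqrt{b_i^k}\Big).
\]
Moreover, $\frac MB\sum_{i\le k}\sqrt{b_i^k}\le10F_k$. For scarce $k$ the left side equals $F_k$; for ample $k$, use Lemma \ref{lem:F} with $y_i=Mw_i/(2B)$. Altogether, by \eqref{eq:levelgamma},
\[
R_s\lesssim\sqrt{\bar\theta/s}\,(n+\bar\theta F_k)\le\sqrt{\bar\theta/s}\,(n+\Gamma).
\]
The sum of the right side over $s\ge16\bar\theta$ is a convergent geometric series.
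\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Start from \eqref{eq:decomp} and \eqref{eq:unreliable}. A level with $R_s\ne0$ that is covered by neither Proposition \ref{prop:middle} nor Proposition \ref{prop:high} satisfies $\theta^*/4\le s<8\theta^*$ and $s<16\bar\theta$. There are at most five such levels. Each has $R_s\lesssim\Gamma+n$ by Proposition \ref{prop:one} and \eqref{eq:levelgamma}. This proves the first bound.

If $\OPT\ge n$, then $\Gamma+n\le2\sqrt{n\cdot\OPT}$ by Lemma \ref{lem:F}(a). If $\OPT<n$, then $REG\le\OPT\le\sqrt{n\cdot\OPT}$. This proves the second bound.
\end{proof}

\section{Regret Lower Bound}

The next result applies to all algorithms, including those that know $V$ and spend the budget unevenly over time.

\begin{Theorem}\label{th:lower}
For all $c,B,T$, all $V\in(0,\infty]$ and every algorithm, there is an instance with independent Bernoulli rewards and $\OPT\le V$ on which
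\[
REG\ge10^{-5}\,(\Gamma(V)-3n).
\]
\end{Theorem}

\begin{proof}
We use a product prior, in the manner of Assouad's method. Its perturbations have size proportional to a small constant $\kappa$. The benchmark gains from them at order $\kappa$, while the algorithm gains only at order $\kappa^2$.

\emph{The prior.} We may assume $\Gamma(V)>3n$. Let $k$ attain the maximum in \eqref{eq:gamma}, and put $r=\frac12\min\{V/B,1/c_k\}$ and $\kappa=2^{-9}$. For $i\le k$, define
\[
\epsilon_i=\kappa\sqrt r\,\sigma_i\,\mathbf 1\{\sigma_i^2\le r\},\qquad q_i=\frac{a_i}{4m_i}\le\frac14,\qquad\eta_i=\epsilon_i(\xi_i-q_i),
\]
where the $\xi_i\sim\mathrm{Bernoulli}(q_i)$ are independent. Set $\rho_i=r+\eta_i$ if $k$ is scarce and $\rho_i=r-\eta_i$ if $k$ is ample. Arms $i>k$ have reward zero. For $i\le k$ we have $\rho_i\in[r/2,3r/2]$. Hence $\mu_i=c_i\rho_i\in[c_ir/2,\,3/4]$ and $\OPT\le V$.

Let $Y=\{y\in\mathbb R^k:0\le y\le m,\ \sum_iy_i=M\}$. Identify $P_k$ with $Y$ through $y_i=x_i$ in the scarce case and $y_i=w_i-x_i$ in the ample case. In both cases $\ip{\rho}{x}-\ip{\eta}{y}$ does not depend on $x$. By a fixed rule, increase the algorithm's final spending $(c_iN_i(T))_{i\le k}$ to a point of $P_k$, and let $\hat y\in Y$ correspond to that point. This can only increase the reward. So the regret averaged over the prior is at least
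\begin{equation}\label{eq:bayes}
\E\max_{y\in Y}\ip{\eta}{y}-\E\ip{\eta}{\hat y}.
\end{equation}
For any random $y\in Y$,
\begin{equation}\label{eq:cov}
\E\ip{\eta}{y}=\sum_{i\le k}\epsilon_iq_i(1-q_i)\,d_i(y),\qquad d_i(y)=\E[y_i\mid\xi_i=1]-\E[y_i\mid\xi_i=0].
\end{equation}

\emph{The benchmark.} Let $\Sigma=\sum_jm_j\xi_j$, and define
\[
g_i=\frac{m_i\xi_i}{2\max\{1,\Sigma/(2M)\}},\qquad G=\sum_ig_i=\min\{\Sigma/2,M\},\qquad y_i=g_i+(M-G)\frac{m_i}{\sum_jm_j}.
\]
By \eqref{eq:room}, each of the two terms of $y_i$ lies in $[0,m_i/2]$, so $y\in Y$. Also $m_i/\sum_jm_j\le1/2$.

Change $\xi_i$ from $0$ to $1$. This raises $G$ by at most $m_i/2$ and never lowers $g_i$. It raises $g_i$ by exactly $m_i/2$ if $\sum_{j\ne i}m_j\xi_j\le M$. That event has probability at least $3/4$ by Markov's inequality, since $\E\Sigma=M/4$. Thus $d_i(y)\ge\frac38m_i-\frac14m_i=m_i/8$, and \eqref{eq:cov} gives
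\begin{equation}\label{eq:oracle}
\E\max_{y\in Y}\ip{\eta}{y}\ge\frac3{128}\sum_ia_i\epsilon_i\ge\frac{3\kappa}{128}\big(\sqrt rF_k-n\big).
\end{equation}
The last step holds because an arm with $\sigma_i^2>r$ has $\sqrt r\,a_i\sigma_i\le a_i\sigma_i^2\le1$.

\emph{The algorithm.} Let $\bar y_i=\E[\hat y_i\mid\xi_i=0]\le\frac43\E\hat y_i$. We claim that
\begin{equation}\label{eq:d}
d_i(\hat y)\le5\kappa m_i\sqrt{\bar y_i/a_i}.
\end{equation}
The two possible means of arm $i$ differ by $c_i\epsilon_i$, and both variances are at least $c_ir/8$. So the $\chi^2$ divergence between its two reward laws is at most $8\kappa^2c_i\sigma_i^2$, in either direction. The same bound follows for the KL divergence.

Suppose $k$ is scarce. By the chain rule, the KL divergence between the laws of $((\xi_j)_{j\ne i},\text{history})$ given $\xi_i=0$ and given $\xi_i=1$ is $\E[N_i(T)\mid\xi_i=0]$ times the divergence of one pull (cf.\ \cite[Lemma 15.1]{LS}). Since $c_iN_i(T)\le\hat y_i$, this is at most $8\kappa^2\bar y_i/a_i$. As $\hat y_i\in[0,m_i]$, Pinsker's inequality gives \eqref{eq:d}, with $2$ in place of $5$.

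Suppose $k$ is ample. Draw the successive rewards of each arm in advance. Then $\hat y_i$ is a function of the first $\lfloor w_i/c_i\rfloor$ rewards of arm $i$, and of randomness independent of these rewards and of $\xi_i$. Since $w_i\sigma_i^2=\ln(em_i/a_i)$, the $\chi^2$ divergence of these rewards under $\xi_i=1$, relative to $\xi_i=0$, satisfies
\[
\chi^2\le e^{8\kappa^2w_i\sigma_i^2}-1=(em_i/a_i)^{8\kappa^2}-1\le8e\kappa^2m_i/a_i .
\]
Here we used $x^\gamma-1\le\gamma(x-1)$ for $\gamma\in[0,1]$. By Cauchy--Schwarz, $d_i(\hat y)\le\sqrt{\chi^2\,\E[\hat y_i^2\mid\xi_i=0]}\le\sqrt{\chi^2m_i\bar y_i}$. As $8e<25$, this proves \eqref{eq:d}.

It follows that $q_id_i(\hat y)\le\frac54\kappa\sqrt{a_i\bar y_i}\le\kappa(a_i+\E\hat y_i)$. Since $\E\hat y\in Y$, Equation \eqref{eq:cov} and Lemma \ref{lem:F}(b) give
\begin{equation}\label{eq:learner}
\E\ip{\eta}{\hat y}\le\kappa^2\sqrt r\sum_{i\le k}\sigma_i(a_i+\E\hat y_i)\le6\kappa^2\sqrt rF_k .
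\end{equation}

\emph{Conclusion.} By \eqref{eq:oracle} and \eqref{eq:learner}, the quantity \eqref{eq:bayes} is at least $\frac{3\kappa}{256}(\sqrt rF_k-2n)$. Since $\sqrt rF_k=\Gamma(V)/\sqrt2$, this is at least $10^{-5}(\Gamma(V)-3n)$. Some instance in the support of the prior has at least this regret.
\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} together give the characterization.

\begin{Corollary}\label{cor:minimax}
For all $c,B,T$ and $V\in(0,\infty]$,
\[
\mathcal R(V)+n=\Theta\big(\Gamma(V)+n\big)
\]
with universal constants, and $\mathcal R(V)=\Theta(\Gamma(V))$ if $\Gamma(V)\ge4n$. \alg\ attains these rates for all $V$ simultaneously.
\end{Corollary}

\section{Comparison on Examples}

We evaluate $\Gamma$ for three families of costs and budgets.

\paragraph{Unit costs, low budget.} Let $n\ge2$ and $B\le nT/2$. The prefix $n$ is scarce with $\ell=B/n$, so $F_n=\sqrt{nB}$. By Lemma \ref{lem:F}(a), no prefix has a larger value. Thus $\Gamma(V)=\sqrt{n\min\{V,B\}}$. In particular, $\mathcal R(V)=\Theta(\sqrt{nV})$ for $16n\le V\le B$. So the second bound of Theorem \ref{th:upper} cannot be improved in terms of $n$ and $\OPT$ alone in this range.

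\paragraph{Unit costs, high budget.} Let $n\ge2$ and $B=(n-d)T$ for a real $d\in(0,n/2)$. The prefix $n$ is ample, with $M=dT$ and $h^2T=\ln(n/\max\{d,1\})$. Shorter nontrivial prefixes obey the same formula with smaller $n$ and $d$, and have smaller $F_k$. Hence
\[
\Gamma(V)=d\,\sqrt{T\,\min\{V/B,1\}\,\ln\frac{en}{\max\{d,1\}}}.
\]
It was observed in \cite{DJG} that the regret vanishes once every pull is affordable. This formula gives the rate of that decay, up to the additive $O(n)$. For integer $d$ and $V=\infty$ it agrees with the rate in \cite{ZLW}.

\paragraph{Geometric costs.} Let $n\ge3$, $c_i=2^{i-n}$ and $B=T/2$. Only the prefixes $n-1$ and $n$ are nontrivial. Both have $c_k\ge1/2$ and $F_k\le\sum_i\sqrt{w_i}=O(\sqrt T)$. The prefix $n$ is scarce, so $F_n\ge\sqrt B$. Therefore $\Gamma(\infty)=\Theta(\sqrt T)$, independently of $n$, although $\OPT$ can exceed $(n-2)T$.

\medskip
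The table compares the guarantees on instances with $\OPT=\Theta(nT)$, for $T\ge n^2$ and $L=\log(nT)$. Constants are omitted.

\begin{center}
\begin{tabular}{lccc}
\toprule
Costs and budget & Bound \eqref{eq:djg} & Bound \eqref{eq:ss} & This paper (minimax optimal)\\
\midrule
$c_i=1$, $B=nT/2$ & $n^{3/2}\sqrt{TL}$ & $n\sqrt T\,L$ & $n\sqrt T$\\
$c_i=1$, $B=(n-1)T$ & $n^{3/2}\sqrt{TL}$ & $n\sqrt T\,L$ & $\sqrt{T\log n}$\\
$c_i=2^{i-n}$, $B=T/2$ & $n^{3/2}\sqrt{TL}$ & $n^{3/2}\sqrt T\,L$ & $\sqrt T$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

We determined the minimax regret of budgeted combinatorial bandits for every cost vector, budget, horizon and reward scale, up to universal constants and an additive $O(n)$. One index algorithm attains it, and its regret is always $O(\sqrt{n\cdot\OPT})$. That algorithm never spends ahead of the uniform schedule. To this accuracy, carrying unspent money forward is therefore the only flexibility in spending that is needed.

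We have not optimized the constants, and our results do not determine the order of the regret when $\Gamma(V)<4n$. Other natural questions are whether a similar formula exists for several budgets or for unknown costs, and whether one algorithm can be both minimax optimal and asymptotically optimal in the sense of \cite{LKC}.

\end{document}
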